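# Maintaining elimination trees of near-optimal width in polylogarithmic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner of tractable Bayesian networks must update an elimination order after every arc addition, removal or reversal. Benjumeda, Bielza and Larrañaga update a valid elimination tree over $n$ variables in time $O(n^2\cdot\text{width})$, with no guarantee on the width. Known dynamic graph algorithms that bound the width in terms of the treewidth alone have amortized update times exponential in a treewidth bound $k$. We give a deterministic method that processes each local change in worst-case time $(k+\log n)^{O(1)}$. It maintains a valid elimination tree of width $O(t\log t)$, where $t$ is the current treewidth, and it refuses a change only if the resulting treewidth exceeds $k$. With randomization the width drops to $O(t\sqrt{\log t})$, which matches the best guarantee known for static polynomial-time algorithms. Both results follow from a general reduction of the dynamic problem to finding balanced separators in small static graphs.

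**Keywords:** Bayesian networks; Elimination trees; Treewidth estimation; Dynamic algorithms

## 1. Introduction

A Bayesian network (BN) represents a distribution over $n$ variables by a directed acyclic graph and one conditional probability table per variable [2]. Queries can be answered by eliminating the variables one at a time. The cost is exponential in the width of the elimination order (EO), and the smallest possible width is the treewidth of the network.

Score-based learners move between networks by *local changes*: arc additions, removals and reversals. To keep inference tractable, they need a good EO for each candidate. Benjumeda et al. [1] represent EOs by *valid elimination trees* (ETs), building on [3]. Their Theorems 1 and 2 show that a local change can be compiled into a valid ET, and the tree then improved greedily, in time $O(n^2\cdot\text{width})$. The width is not bounded in terms of the treewidth, so nothing prevents a tractable candidate from being discarded. Dynamic treewidth algorithms [4,5] do provide such a bound, but their update times are amortized and exponential in the treewidth bound $k$.

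We improve both theorems of [1] and avoid this exponential dependence. Our method takes worst-case time $(k+\log n)^{O(1)}$ per change. For networks of treewidth $t$, it keeps width $O(t\log t)$ deterministically, or $O(t\sqrt{\log t})$ using the separator algorithm of Feige et al. [6].

The method uses two trees. The first, the *scaffold*, is shallow but may be wide, and it answers separator queries. The second is the narrow ET that we output. It is built along the scaffold in reversible steps, few of which must be repeated after a change.

Section 2 gives the background and reviews earlier work. Section 3 develops the properties of ETs and introduces scaffolds. Section 4 presents the algorithms and the main theorems, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. Background

### 2.1. Treewidth and separators

Let $\mathcal B$ be a BN with variables $1,\dots,n$, where $n\ge2$. The domain of the factor $\phi_v$ consists of $v$ and its parents. In the *moral graph* $G$, two variables are adjacent if they share a domain.

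A *tree decomposition* of a graph $H$ is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* $\mathrm{tw}(H)$ is the least possible size of a largest bag, minus one. We put $\mathrm{tw}(\mathcal B)=\mathrm{tw}(G)$. Every clique lies in a bag, and the bags that meet a connected set form a subtree.

A *separation* is a pair $(U,W)$ with $U\cup W=V(H)$ and no edge between $U\setminus W$ and $W\setminus U$. An *$(A,B)$-separator* is a vertex set that meets every path from $A$ to $B$. It may intersect $A$ and $B$, and it always equals $U\cap W$ for a separation with $A\subseteq U$ and $B\subseteq W$. The set $A$ is *linked to* $B$ if there are $|A|$ vertex-disjoint paths from $A$ to $B$, where one-vertex paths are allowed. We write $N(D)$ for the set of vertices outside $D$ that have a neighbor in $D$.

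**Fact 1** (see [7, Ch. 7]). *Let $\mathrm{tw}(H)\le\kappa$. Every minor of $H$ with $r$ vertices has at most $\kappa r$ edges. For every $X\subseteq V(H)$ there is a separation $(U,W)$ with $|U\cap W|\le\kappa+1$ and $|X\setminus U|,|X\setminus W|\le 2|X|/3$.*

**Definition 1.** (Torso) For $Z\subseteq V(H)$, the graph $H\langle Z\rangle$ has vertex set $Z$. Two vertices are adjacent in it if $H$ has a path between them with no internal vertex in $Z$.

Two properties are immediate.

- **(T1)** For $S\subseteq Z$, two vertices of $Z\setminus S$ are connected in $H\langle Z\rangle-S$ exactly when they are connected in $H-S$.
- **(T2)** For $Y\subseteq Z$, we have $H\langle Z\rangle\langle Y\rangle=H\langle Y\rangle$.

**Definition 2.** (Cover) A set $Z\supseteq X$ is a *cover* of $X$ in $H$ if it contains a minimum $(A,B)$-separator for all $A,B\subseteq X$.

If $Z$ is a cover, then (T1) shows that minimum separators between subsets of $X$ have the same size in $H$ and in $H\langle Z\rangle$. Hence a cover of $X$ in $H\langle Z\rangle$ is also a cover in $H$.

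The next fact is the cut-covering lemma of Kratsch and Wahlström [8], derandomized by Koana and Kumabe [9].

**Fact 2.** *Given $H$ and $X\subseteq V(H)$, a cover of $X$ of size $O(|X|^3)$ can be computed in deterministic polynomial time.*

### 2.2. Treewidth estimation

A set $S$ is *$\alpha$-balanced for $X$* if every component of $H-S$ contains at most $\alpha|X|$ vertices of $X$.

**Definition 3.** (Separator routine) Let $g(\kappa)\ge\kappa$ be a nondecreasing, polynomially bounded, efficiently computable integer function. A *separator routine with guarantee $g$* takes $(H,X,\kappa)$ and runs in time polynomial in $|V(H)|+\kappa$. It either returns a $3/4$-balanced set for $X$ of size at most $g(\kappa)$, or fails. It may fail only if there is no $2/3$-balanced set for $X$ of size at most $\kappa+1$.

Linear programming and region growing [10–12] give a deterministic routine with $g(\kappa)=O(\kappa\log(\kappa+1))$. Appendix C recalls the proof. Feige et al. [6] obtain $g(\kappa)=O(\kappa\sqrt{\log(\kappa+1)})$ with randomized rounding. To our knowledge, this yields the best polynomial-time approximation of treewidth. A constant ratio is impossible under the Small Set Expansion hypothesis [13].

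We run the routine on torsos. These may have large treewidth, but that does no harm.

**Proposition 1.** *Let $Z$ be a cover of $X$ in $H$, and let $X'\subseteq X$. Any set returned by the routine on $(H\langle Z\rangle,X',\kappa)$ is $3/4$-balanced for $X'$ in $H$. If the routine fails, then $\mathrm{tw}(H)>\kappa$.*

**Proof.** The first claim follows from (T1). Suppose that $\mathrm{tw}(H)\le\kappa$, and take the separation $(U,W)$ of Fact 1 for $X'$. Then $Z$ contains an $(X'\cap U,X'\cap W)$-separator $S$ of size at most $\kappa+1$. Each component of $H\langle Z\rangle-S$ misses $X'\cap U$ or $X'\cap W$. Thus $S$ is $2/3$-balanced, and the routine does not fail. □

### 2.3. Previous work on maintaining low-width decompositions

In BN learning, Elidan and Gould [14] update a triangulation so that its width grows by at most one per step. Neither their method nor that of [1] comes with an approximation ratio.

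Bodlaender [15] raised the problem of maintaining a tree decomposition under edge updates. Table 1 lists the main results for general treewidth. The closest to ours is Korhonen's [5]. For fixed $k$, his method has the better ratio and the better dependence on $n$. However, its time bound is amortized, and it becomes a power of $n$ when $k=\Theta(\log n)$. Ours is a worst-case bound, and it is polylogarithmic whenever $k$ is.

**Table 1.** Guarantees per update, where $t$ is the current treewidth and $k\ge t$ is a preset bound.

| Method | Width | Update time |
|---|---|---|
| Benjumeda et al. [1] | no guarantee | $O(n^2\cdot\text{width})$ |
| Goranci et al. [16], bounded degree | $t\cdot n^{o(1)}$ | $n^{o(1)}$ |
| Korhonen et al. [4] | $6k+5$ | $2^{k^{O(1)}}n^{o(1)}$, amortized |
| Korhonen [5] | $9t+8$ | $2^{O(k)}\log n$, amortized |
| This paper, deterministic | $O(t\log t)$ | $(k+\log n)^{O(1)}$, worst case |
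| This paper, randomized | $O(t\sqrt{\log t})$ | $(k+\log n)^{O(1)}$, worst case |

We borrow several ideas. Chen et al. [17] rebuild the top of an elimination forest while indexing its subtrees by their neighborhoods. Bodlaender et al. [18] use a shallow decomposition to answer separator queries. Our levels are inspired by those of Holm et al. [19]. Section 4.2 credits the tools used there. The new ingredients are the worst-case rebalancing of the scaffold and the reversible construction that turns it into a narrow ET.

## 3. Elimination trees

**Definition 4.** (Valid ET [1]) An ET of $\mathcal B$ is a tree with a root $*$, an inner node for each variable, and a leaf for each factor. The *cluster* of a leaf is its domain. The cluster $\mathbf{Cls}(u)$ of an inner node is the union of $\mathbf{Cls}(c)\setminus\{c\}$ over its children $c$. The ET is *valid* if two conditions hold:

- (Soundness) Every variable in the cluster of a node is that node or one of its predecessors.
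- (Completeness) The cluster of a node contains its parent, unless the parent is $*$.

The *width* is the size of a largest cluster minus one.

### 3.1. Properties of elimination trees

**Definition 5.** (Partial EO) A partial EO of $H$ assigns distinct keys from an ordered set to some vertices, called *placed*. The other vertices are *open*, and count as later than all placed ones. For a placed vertex $u$:

- $C(u)$ is the component containing $u$ in the subgraph induced by $u$ and all earlier vertices;
- $\partial(u)=N(C(u))$ is its *boundary*, all of whose vertices are later than $u$;
- its *parent* is the earliest placed vertex of $\partial(u)$, or $*$ if there is none.

The next proposition restates classical facts about elimination trees [20] in the terms of [1].

**Proposition 2.** *(a) The set $C(u)$ consists of $u$ and its descendants. Every placed vertex of $\partial(u)$ is a predecessor of $u$. If $p\neq *$ is the parent of $u$, then $\partial(u)\subseteq\{p\}\cup\partial(p)$.*

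*(b) Suppose that all vertices of the moral graph are placed. Attaching each factor to the earliest variable of its domain gives a valid ET with $\mathbf{Cls}(u)=\{u\}\cup\partial(u)$.*

**Proof.** (a) The parent $p$ is adjacent to $C(u)$ and later than all of it, so $C(u)\subseteq C(p)$. The other vertices of $\partial(u)$ are later than $p$, so they lie in $\partial(p)$. By induction, placed boundary vertices are predecessors, and the descendants of any $y$ lie in $C(y)$.

Conversely, let $u\in C(y)\setminus\{y\}$. Then $C(u)\subsetneq C(y)$, so $\partial(u)$ meets the connected set $C(y)$. The parent of $u$ is therefore no later than $y$ and lies in $C(y)$. Repeating this argument, we reach $y$.

(b) Use induction from the leaves. Each child of $u$ contributes to $\mathbf{Cls}(u)$ a subset of $\{u\}\cup\partial(u)$ that contains $u$. For inner children this follows from (a), and for leaves it holds because domains are cliques. A factor whose domain contains $u$ is attached to a vertex of $C(u)$, so $u$ has a child.

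Now let $y\in\partial(u)$. Some factor contains $y$ and a vertex of $C(u)$, and its earliest variable lies in $C(u)$. Either this factor is a child of $u$, or $y\in\partial(c)$ for an inner child $c$. Hence $y\in\mathbf{Cls}(u)$. Validity now follows from (a). □

A set $P$ is *closed* if it contains all open vertices and the boundary of each placed member. The *closure* of a set is obtained by adding all open vertices and all predecessors of its members, other than $*$.

**Proposition 3.** *Let $P$ be closed.*

*(a) If $u\notin P$, then $C(u)\cap P=\emptyset$. The components of $H-P$ are the sets $C(u)$ for which $u\notin P$ has its parent in $P\cup\{*\}$.*

*(b) Change edges inside $P$, and open, place or move vertices of $P$, so that each $u\notin P$ remains earlier than all of $\partial(u)$. Let $H'$ be the new graph. Then $C(u)$ and $\partial(u)$ are unchanged for $u\notin P$. Each placed $u\in P$ has the same boundary in $H'$ as in $H'\langle P\rangle$. In particular, $P$ remains closed.*

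**Proof.** (a) The first claim follows from Proposition 2(a). If the parent of $u\notin P$ is in $P\cup\{*\}$, then $\partial(u)\subseteq P$, so $C(u)$ is a component. Following parents shows that every vertex outside $P$ lies in such a set.

(b) For $u\notin P$, the set $C(u)$ keeps its keys and its incident edges, and its neighbors are still later than $u$. So it is unchanged. In particular, every component of $H'-P$ is earlier than all its neighbors.

For a placed $u\in P$, let $C$ be the set $C(u)$ computed in $H'\langle P\rangle$. Add to $C$ all components of $H'-P$ adjacent to it. The result is connected in $H'$ and has no vertex later than $u$. Its neighbors are exactly the torso neighbors of $C$, which are later than $u$. Hence it is the set $C(u)$ of $H'$. □

### 3.2. Scaffolds

Fix $1\le k\le n$ and a separator routine with guarantee $g$. Put

$$L=\lceil\log_2n\rceil,\quad \sigma=15g(k),\quad T=\sigma(L+1),\quad M=3(2+LT),\quad K=3M,\quad h=K(L+1).$$

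Thus $h=O(g(k)\log^3n)$ and $h\ge k+\log_2 n$.

Give each variable a *level* $\ell(v)\in\{0,\dots,L\}$. Let $G_i$ be the subgraph of $G$ induced by the levels at most $i$, and let $n_i$ be the number of vertices of level exactly $i$.

**Definition 6.** (Scaffold) The levels form a *scaffold* if, for every $i$, each component of $G_i$ has at most $K$ vertices of level $i$. The scaffold is *balanced* if also $n_i\le M2^{L-i}$ for every $i$.

The *scaffold order* sorts the vertices lexicographically by $(\ell(v),v)$. For this order we write $C_v$ and $N_v$ in place of $C(v)$ and $\partial(v)$. The level-$i$ vertices on a root path lie in one component of $G_i$. Hence a root path has at most $h$ variables, and $|N_v|<h$.

Let $H_v$ be the graph on $C_v\cup N_v$ formed by the edges of $G$ with an end in $C_v$. Leaving $N_v$ open gives a partial EO of $H_v$ with the same sets $C_u$ and $N_u$ for $u\in C_v$.

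Call a vertex $v$ of level $i\ge1$ *ripe* if $C_v$ has at most three times as many vertices of level $i-1$ as of level $i$. We store the following data in balanced search trees:

- the edges of $G$, each with the number of domains that contain it;
- for each $v$, its level, the set $N_v$, and a cover $Z_v$ of $N_v$ in $H_v$ of size $O(h^3)$;
- for each set $I$ of one to three vertices, the list $\Lambda(I)=\{u:I\subseteq N_u\}$ in scaffold order, with its length (empty lists are not stored);
- for each level $i$, the number $n_i$ and the list of ripe vertices.

A vertex can have very many children. The lists let us ignore nearly all of them.

**Proposition 4.** *Given $v$ and $X\subseteq V(H_v)$, we can compute the torso $H_v\langle X\rangle$ and a cover of $X$ in $H_v$ in time $(|X|+h)^{O(1)}$. The only stored covers used are those of proper descendants of $v$.*

**Proof.** Let $P$ be the closure of $X\cup\{v\}$ in $H_v$, so $|P|\le(|X|+1)h$. By Proposition 3(a), each component of $H_v-P$ is a set $C_u$ where $u$ has its parent in $P\cap C_v$.

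*Torso.* Distinct $a,b\in P$ are both adjacent to one such component exactly when $\Lambda(\{x,a,b\})$ has an entry outside $P$ for some $x\in P\cap C_v$. This is decided by reading at most $|P|+1$ entries per list. We obtain $H_v\langle P\rangle$, and then $H_v\langle X\rangle$ by (T2).

*Cover.* Let $C_u$ be a component and let $x$ be the parent of $u$. Call $u$ *thin* if $|\Lambda(\{x,a,b\})|\le h|X|$ for some distinct $a,b\in N_u$. All thin vertices are found by scanning at most $|P|^3$ lists of length at most $h|X|$. Return
$$Z=P\cup\bigcup_{u\text{ thin}}Z_u .$$

Let $A,B\subseteq X$, and let $S=U\cap W$ be a minimum $(A,B)$-separator with separation $(U,W)$. Then $|S|\le|X|$. For each thin $u$, choose a minimum $(U\cap N_u,W\cap N_u)$-separator $S_u\subseteq Z_u$ in $H_u$. It contains $S\cap N_u$. Since $S\cap V(H_u)$ separates the same two sets, $|S_u\setminus(S\cap N_u)|\le|S\cap C_u|$. Therefore
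$$S'=(S\cap P)\cup\bigcup_{u\text{ thin}}S_u$$
is a subset of $Z$ of size at most $|S|$.

Suppose that a path from $A$ to $B$ avoids $S'$. It then has a subpath from some $a\in P\setminus W$ to some $b\in P\setminus U$ with no internal vertex in $P$. As $a$ and $b$ are not adjacent, this subpath runs through a component $C_u$. If $u$ is thin, the subpath meets $S_u$, a contradiction.

Otherwise $\Lambda(\{x,a,b\})$ has more than $h|X|$ entries, where $x$ is the parent of $u$. More than $|X|$ of these entries $y$ have the same depth. Their sets $C_y$ are disjoint connected subsets of $C_v$, each adjacent to both $a$ and $b$. One of them avoids $S$, although $S$ separates $a$ from $b$. This contradiction shows that $S'$ is a minimum $(A,B)$-separator. □

**Proposition 5.** *Let $P$ be the closure of a set $Q$ in the scaffold order. Change edges and levels inside $Q$ so that the result is a scaffold and each $u\notin P$ remains earlier than all of $N_u$. Then $P$ remains closed. For $u\notin P$, the sets $C_u$ and $N_u$, the graph $H_u$ and the levels in $C_u$ are unchanged. The stored data can be updated in time $(|Q|+h)^{O(1)}$.*

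We call this operation a *rebuild of $P$*.

**Proof.** The structural claims follow from Proposition 3. They show that only the data of the at most $h|Q|$ vertices of $P$ need updating.

Two vertices $a,b\in P$ are adjacent in the new torso on $P$ exactly when they are adjacent in the new graph or $\Lambda(\{a,b\})$ has an entry outside $P$. By Proposition 3(b), this torso gives the new sets $N_v$ for $v\in P$. Remove each $v\in P$ from its old lists and insert it into its at most $h^3$ new ones.

Next, visit the vertices $v\in P$ from earliest to latest. Use Proposition 4 to compute a cover $Z$ of $N_v$ in $H_v$, and then the torso $H_v\langle Z\rangle$. Applying Fact 2 to this torso gives $Z_v$, of size $O(h^3)$.

Finally, we test whether $v\in P$, of level $i\ge1$, is ripe. The list $\Lambda(\{y\})$ consists of descendants of $y$ and includes all its children. Starting at $v$ and reading these lists from their late ends, we can therefore enumerate the vertices of $C_v$ of level at least $i-1$. We stop once more than $4K$ are found, since $v$ is then not ripe. □

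## 4. Learning elimination trees

### 4.1. Compiling changes

A local change to the arc between $v_{\rm out}$ and $v_{\rm in}$ affects only moral edges incident with these two variables. Algorithm 1 lifts both to the top level and then restores balance from the top down. It finds an overfull region by counting two consecutive levels, so it never needs the size of a large component.

**Algorithm 1.** Compilation of a local change into the scaffold.

> **Input:** a balanced scaffold and a local change.
> **Output:** a balanced scaffold of the new moral graph, or rejection.
>
> 1. Update the moral edges and give $v_{\rm out}$ and $v_{\rm in}$ level $L$. Rebuild the closure of the union of their two domains.
> 2. For $i=L,\dots,1$, repeat the following *pass* while $n_i>M2^{L-i}$.
>    - (a) Take a ripe vertex $v$ of level $i$. Let $X$ be the set of vertices of $C_v$ of level $i$ or $i-1$.
>    - (b) If $|X|\le K$, put $S=\emptyset$ and lower $v$ to level $i-1$.
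>    - (c) Otherwise find $S\subseteq C_v$ with $|S|\le\sigma$ such that each component of $G[C_v]-S$ has at most $K$ vertices of $X$. Reject if this search fails. Give $S$ level $i$, and lower $T$ level-$i$ vertices of $C_v\setminus S$ to level $i-1$.
>    - (d) Rebuild the closure of $X\cup S$.

Closures are taken in the order that precedes the modification.

The search in line 2(c) works in $H'=H_v\langle Z\rangle$, where $Z$ is a cover of $X$. It starts with $S=\emptyset$ and performs five rounds. In a round, it considers each component of $H'-S$ whose intersection $X'$ with $X$ has more than $K$ vertices. It calls the separator routine on $(H',X',k)$ and adds the result to $S$. At the end it keeps $S\cap C_v$.

**Lemma 1.** *All steps of Algorithm 1 can be carried out, and every rebuild satisfies the hypotheses of Proposition 5. There are at most $LM$ passes. The algorithm returns a balanced scaffold or rejects, and it rejects only if the new moral graph has treewidth greater than $k$.*

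**Proof.** See Appendix A. □

### 4.2. Optimization

The width bound of the scaffold grows with $n$. We now build a second order whose width does not. Fix $\kappa\in\{1,\dots,k\}$ and put
$$\omega=5(g(\kappa)+1),\qquad m=(g(\kappa)+1)(h+2\kappa h^2\omega).$$

Algorithm 2 enlarges a set $X$ to a set with a narrow torso. Its first loop is the recursion of Robertson and Seymour [21], stopped as soon as $X$ is covered. Its second loop is the pulling operation of Korhonen and Lokshtanov [22]. The use of linkedness to protect the width elsewhere follows Bellenbaum and Diestel [23] and the linked closures of [4].

**Algorithm 2.** Linked extension.

> **Input:** a vertex $v$ and a set $X\subseteq V(H_v)$.
> **Output:** a set $Y\supseteq X$ with a tree decomposition $\mathcal T$ of $H_v\langle Y\rangle$, or failure.
>
> 1. Start with $Y=\emptyset$ and one empty bag.
> 2. While there is a vertex $x\in X\setminus Y$:
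>    - (a) Let $D$ be the component of $H_v-Y$ containing $x$. Call the routine for $N(D)$ and $\kappa$ on the torso of a cover of $N(D)$. Fail if it fails, and otherwise let $S$ be its result.
>    - (b) Attach the bag $N(D)\cup(S\cap D)\cup\{x\}$ to a bag containing $N(D)$, and add its vertices to $Y$.
> 3. While some bag $\beta$ is not linked to $X$:
>    - (a) Let $H'=H_v\langle Z\rangle$ for a cover $Z$ of $Y$. In $H'$, find a minimum $(\beta,X)$-separator $S$ and its separation $(U,W)$. Find disjoint paths $Q_s\subseteq U$ from $\beta$ to the vertices $s\in S$.
>    - (b) Replace $Y$ by $(Y\setminus U)\cup S$. Replace each bag $\gamma$ by $(\gamma\setminus U)\cup\{s\in S:Q_s\cap\gamma\ne\emptyset\}$.

**Lemma 2.** *Algorithm 2 fails only if $\mathrm{tw}(H_v)>\kappa$. Otherwise it returns $Y\supseteq X$ and a tree decomposition of $H_v\langle Y\rangle$ with at most $|X|+1$ bags. Each bag has size at most $\omega$ and is linked to $X$ in $H_v$. The size of $Y$ at any time, and the number of iterations of each loop, are at most $(g(\kappa)+1)|X|$.*

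**Proof.** See Appendix A. □

We keep a *table* with one entry per variable. An entry holds a key and a boundary if the variable is placed. It may also hold a set $R_v$ and one of the marks *waiting* and *failed*. Initially all variables are open and unmarked. For each $x$, we maintain the lists $\mathrm{Wait}(x)$ and $\mathrm{Fail}(x)$ of the waiting and the failed vertices $u$ with $x\in N_u$.

The table is filled by calling Algorithm 3 for every vertex, scaffold descendants first. A call places all of $C_v$ except for a small set $R_v$, which shields the placed vertices from a large boundary $N_v$. The marking of common ancestors in line 3 is a standard device from protrusion decompositions [24].

**Algorithm 3.** Optimization step at $v$.

> **Input:** the table after the steps at all proper descendants of $v$.
> **Output:** the table after the step at $v$.
>
> 1. If $\mathrm{Fail}(v)\neq\emptyset$ or $|\mathrm{Wait}(v)|>\kappa h$, mark $v$ as failed and stop.
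> 2. Run Algorithm 2 on $X=N_v\cup\{v\}\cup\bigcup_{u\in\mathrm{Wait}(v)}R_u$. If it fails, mark $v$ as failed and stop. Otherwise root $\mathcal T$ arbitrarily.
> 3. If $|N_v|\le\kappa$, put $R=N_v$. Otherwise select, for each vertex of $N_v$, a bag containing it. Close the selection under lowest common ancestors, and let $R$ be the union of the selected bags. Put $R_v=R\setminus N_v$.
> 4. Let $P$ be the closure of $Y$ in the table's partial EO of $H_v$.
> 5. Open the vertices of $R_v$. Sort $Y\setminus R$ by nonincreasing depth of the topmost bag containing each vertex. Give the $j$th vertex the key $(\ell(v),v,j)$. Keys are compared lexicographically.
> 6. Recompute the boundaries of the placed vertices of $P$ from $H_v\langle P\rangle$.
> 7. Unmark the vertices of $\mathrm{Wait}(v)$. Mark $v$ as waiting if $R_v\ne\emptyset$.

**Lemma 3.** *Consider the table after the step at $v$ and before any step at a predecessor of $v$. If $v$ is failed, then $\mathrm{tw}(H_v)>\kappa$. Otherwise the following hold.*

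*(a) No vertex of $C_v$ is failed, and no vertex of $C_v\setminus\{v\}$ is waiting.*

*(b) The open vertices of $C_v$ form $R_v$. We have $|R_v|\le2h\omega$, and $R_v=\emptyset$ if $|N_v|\le\kappa$.*

*(c) Each placed $u\in C_v$ has a key $(\ell(x),x,j)$ with $u\in C_x\subseteq C_v$ and $j\le m$.*

*(d) Each placed $u\in C_v$ has at most $hm$ predecessors in the table's partial EO.*

*(e) The stored boundary of each placed $u\in C_v$ is its boundary in $H_v$, and has at most $2\omega-1$ vertices.*

**Proof.** See Appendix A. □

### 4.3. Learning elimination trees from data

The complete method keeps one scaffold, and one table for each $\kappa=1,\dots,k$. It starts from the network without arcs, with all levels zero. Each optimization step records the entries that it overwrites. A local change is processed as follows.

1. Run Algorithm 1. Before each rebuild of a set $P$, undo the steps at the vertices of $P$ in every table, from latest to earliest in the old scaffold order. After the rebuild, run these steps again, from earliest to latest in the new order.
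2. If Algorithm 1 rejects, or if every table ends with a failed vertex, restore the previous state and reject the change.
3. Otherwise designate as current the table with the least $\kappa$ that has no failed vertex.

**Theorem 1.** *Fix a separator routine with guarantee $g$, and consider any sequence of local changes. A change is rejected only if the resulting BN would have treewidth greater than $k$. After each change, the current table describes a valid ET of the current network $\mathcal B$ whose width is at most*
$$10\,g(t)+9,\qquad\text{where } t=\min\{k,\max\{1,\mathrm{tw}(\mathcal B)\}\}.$$
*The height of this ET is $(k+\log n)^{O(1)}$.*

**Proof.** See Appendix A. □

**Theorem 2.** *Each local change is compiled or rejected in worst-case time $(k+\log n)^{O(1)}$. Initialization takes time $n(k+\log n)^{O(1)}$. The cluster and the parent of any node of the ET can be read in time $O(\mathrm{width}+1)$. The method is deterministic if the separator routine is.*

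**Proof.** See Appendix B. □

**Corollary 1.** *Within these time bounds, width $O(t\log(t+1))$ can be maintained deterministically. With randomization, width $O(t\sqrt{\log(t+1)})$ can be maintained: for any fixed $c$, the guarantees of Theorem 1 then hold throughout $n^c$ changes with probability at least $1-n^{-c}$, even if the changes depend on earlier outputs.*

**Proof.** See Appendix C. □

As in [1], the time bound excludes scoring and the test for directed cycles. Writing out the whole tree costs a further $O(n(\mathrm{width}+1))$. A learner that uses the deterministic method never loses a candidate of treewidth at most $k$, and every candidate that it keeps has an ET of width $O(k\log(k+1))$.

A better order of width would require progress on static algorithms. Given a graph $H$, create one variable per vertex, and one per edge with the two endpoints as its parents. The moral graph contains $H$ and has treewidth at most $\max\{2,\mathrm{tw}(H)\}$. Adding the arcs one at a time, with $k=n$, turns any method with polynomial update time into a polynomial-time treewidth approximation with the same asymptotic guarantee.

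## 5. Conclusions and future research

A valid ET can be maintained in worst-case time polynomial in $k$ and $\log n$. Its width is within a constant factor of the guarantee of whichever separator routine is supplied. This replaces the quadratic dependence on $n$ in [1] by a polylogarithmic one and adds a width guarantee, without the exponential dependence on $k$ of [4,5].

The result is theoretical. The polynomials and constants are large, and we have not implemented the method. The trees also differ in general from those produced by the heuristic of [1]. It remains to reduce the exponents, ideally to an update time of $k^{O(1)}\log n$, and to test whether a scaffold is useful in practice when combined with heuristic separators.

## Appendix A. Proof of Theorem 1

**Proof of Lemma 1.**

*Line 1.* Every changed edge has an end of level $L$. Thus each $G_i$ with $i<L$ only loses vertices, and $n_L\le M+2\le K$. Levels only increase, so the order condition of Proposition 5 holds.

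*Line 2(c).* Let $a\le K$ be the number of level-$i$ vertices of $C_v$. Ripeness gives $|X|\le4a\le4K$. Each round therefore makes at most three calls, and $|S|\le15g(k)=\sigma$. After $r$ rounds, every component has at most $\max\{K,(3/4)^r4K\}$ vertices of $X$, which equals $K$ for $r=5$. By (T1), the same bound holds in $H_v-S$, and so in $G[C_v]-S$. By Proposition 1, a failure implies $\mathrm{tw}(G)\ge\mathrm{tw}(H_v)>k$. Finally, $a>K/4\ge T+\sigma$, so there are $T$ vertices to lower.

*A pass preserves the scaffold condition.*

- For $j\ge i$, the graph $G_j$ is unchanged. The only count affected is that of the level-$i$ vertices in the component of $G_i$ containing $C_v$, and this count decreases.
- All vertices of $N_v$ have level at least $i$. Hence a component of the new $G_{i-1}$ is either an old component outside $C_v$, or lies in $C_v\setminus S$. In the second case its level-$(i-1)$ vertices belong to $X$, so there are at most $K$ of them.
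- For $j<i-1$, the graph $G_j$ only loses vertices.

For the order condition, let $u$ lie outside the rebuilt set, and suppose that some $y\in N_u$ is lowered. Then $u\in C_y\subseteq C_v$ and $u\notin X$. So $\ell(u)\le i-2$, and $u$ remains earlier than $y$.

*Number of passes.* Let $d_i$ count the vertices lowered from level $i$, and put $d_{L+1}=2$. When iteration $i$ begins,
$$n_i\le M2^{L-i}+d_{i+1},\qquad n_{i-1}\le M2^{L-i+1}.$$
A pass that lowers $d$ vertices decreases $n_i$ by at least $dL/(L+1)$, because $T-\sigma=TL/(L+1)$. A new pass begins only if the total decrease so far is less than $d_{i+1}$. Hence $d_i\le(1+1/L)d_{i+1}+T$ at all times. By induction,
$$d_i\le(1+1/L)^L(2+LT)\le M\qquad(1\le i\le L).$$
There are thus at most $M$ passes per level.

*A ripe vertex exists.* At the start of a pass,
$$n_{i-1}\le M2^{L-i+1}+M\le3M2^{L-i}<3n_i.$$
Some component of $G_i$ therefore has fewer than three times as many vertices of level $i-1$ as of level $i$. Its latest vertex $v$ has level $i$, and $C_v$ is the whole component. So $v$ is ripe.

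Iteration $i$ does not alter $n_j$ for $j>i$, and $n_0\le n\le M2^L$ always holds. The final scaffold is therefore balanced. □

**Proof of Lemma 2.** The claim about failure is Proposition 1. Write $g=g(\kappa)$.

*First loop.* We maintain that $\mathcal T$ is a tree decomposition of $H_v\langle Y\rangle$, and that every component of $H_v-Y$ has at most $4(g+1)$ neighbors.

The set $N(D)$ is a clique of the torso, so some bag contains it. The new bag has size at most $5(g+1)=\omega$. It contains every torso edge incident with a new vertex, and all other torso edges were present before.

A new component $D'\subseteq D$ avoids $S$. Its neighbors outside $S\cup\{x\}$ belong to $N(D)$ and to the component of $H_v-S$ that contains $D'$. Hence $|N(D')|\le3(g+1)+g+1$.

Each iteration adds at most $g+1$ vertices, at least one of which is in $X$. This gives the bounds for the first loop.

*Second loop.* Since $Z$ is a cover of $Y$, Menger's theorem gives $|S|<|\beta|$. It also gives $|S|$ disjoint paths from $\beta$ to $X$ in $H'$, whose initial segments up to $S$ are the paths $Q_s$.

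Denote the new set by $Y^*$ and the new bags by $\gamma^*$. From $X\subseteq Y\cap W$ we get $X\subseteq Y^*$. From $\beta\subseteq Y\cap U$ we get $|Y^*|<|Y|$, which bounds the number of iterations. The paths $Q_s$ are disjoint and lie in $U$, so $|\gamma^*|\le|\gamma|$.

The set $Q_s\cap Y$ is nonempty and connected in $H'\langle Y\rangle=H_v\langle Y\rangle$. So the new bags containing $s$ form a nonempty subtree. The vertices of $Y\setminus U$ keep their bags.

It remains to cover the edges of $H'\langle Y^*\rangle=H_v\langle Y^*\rangle$. Edges inside $S$ lie in $\beta^*=S$. Any other edge has an end $y\in Y\setminus U$. It comes from a path whose interior avoids $Y^*\supseteq S$. This interior stays in $W\setminus U$, and therefore avoids $Y$. There are two cases.

- If the other end is in $Y\setminus U$, the edge belongs to $H'\langle Y\rangle$ and remains covered.
- If the other end is $s\in S$, continue from $s$ along $Q_s$ to the first vertex $y'\in Y$, which may be $s$ itself. Some old bag $\gamma$ contains $y$ and $y'$, and then $\gamma^*$ contains $y$ and $s$. □

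**Proof of Lemma 3.** We use induction over the scaffold. A step at $x$ writes only entries of $C_x$, so the vertices of $N_v\cup\{v\}$ are open before the step at $v$.

*Failures.* The list $\mathrm{Fail}(v)$ consists of descendants of $v$ and includes all failed children. If it contains some $u$, then $\mathrm{tw}(H_v)\ge\mathrm{tw}(H_u)>\kappa$.

Otherwise (a)–(e) hold for all children, and $\mathrm{Wait}(v)$ is the set of children $u$ with $R_u\neq\emptyset$. Suppose there are $r$ of them. Each has $|N_u|\ge\kappa+1$ and $N_u\subseteq N_v\cup\{v\}$. Contracting their sets $C_u$ gives a minor of $H_v$ with at most $r+h$ vertices and at least $r(\kappa+1)$ edges. By Fact 1, $\mathrm{tw}(H_v)\le\kappa$ implies $r\le\kappa h$. Together with Lemma 2, this justifies every failure.

Now assume that $v$ does not fail. Then $X$ is exactly the set of open vertices of $H_v$ before the step. Moreover $|X|\le h+2\kappa h^2\omega$, so $|Y|\le m$. The boundaries stored for the children are correct in $H_v$, because each set $N_u$ of a child $u$ is open.

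*Parts (a)–(c).* These follow from the construction, since line 3 selects at most $2|N_v|$ bags.

*Part (d).* Let $y$ be $u$ or a predecessor of $u$ other than $*$, with key $(\ell(x),x,j)$. Consider $z\in N_x$. By (c), either $z$ is open, or its key was assigned at some $x'$ with $z\in C_{x'}$. In the scaffold order, such an $x'$ is no earlier than $z$, and $z$ is later than $x$. So $z$ is later than $y$ in the table's order.

Since $y\in C_x$, it follows that $u\in C(y)\subseteq C_x$. There are at most $h$ choices of such an $x$, and at most $m$ choices of $j$.

*Part (e), correctness.* The new keys are later than all old keys in $C_v$. Hence Proposition 3(b) applies to line 5, and line 6 restores all boundaries.

*Part (e), size for $u\notin Y$.* Let $C(u),\partial(u)$ refer to the old order and $C'(u),\partial'(u)$ to the new one. Let $D$ be the component of $H_v-Y$ containing $u$, and put $\bar D=D\cup N(D)$. The set $C'(u)$ is the component of $C(u)\setminus Y$ containing $u$. Therefore
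$$\partial'(u)\subseteq(\partial(u)\cap\bar D)\cup(C(u)\cap N(D)).$$

The clique $N(D)$ of the torso lies in a bag, so it is linked to $X$. Take disjoint paths to $X$, one from each $y\in N(D)$. The path from $y$ meets $\bar D$ only in $y$. Indeed, the other vertices of $N(D)$ are on other paths, so it could not leave $D$ after entering, and $X\cap D=\emptyset$.

Since $X$ was open, $X\cap C(u)=\emptyset$. Thus the path from each $y\in C(u)\cap N(D)$ contains a vertex of $\partial(u)\setminus\bar D$. It follows that
$$|\partial'(u)|\le|\partial(u)\cap\bar D|+|\partial(u)\setminus\bar D|=|\partial(u)|\le2\omega-1 .$$

*Part (e), size for $u\in Y\setminus R$.* The set $Y$ is closed in the new order. By Proposition 3(b), we may compute $C(u)$ and $\partial(u)$ in $H_v\langle Y\rangle$. Let $\beta$ be the topmost bag containing $u$, and let $\mathcal T_\beta$ be the subtree rooted there.

A vertex that occurs both inside and outside $\mathcal T_\beta$ has its topmost bag above $\beta$, so it is later than $u$. Since $C(u)$ is connected, its vertices therefore occur only in $\mathcal T_\beta$. Hence every $y\in\partial(u)$ occurs in $\mathcal T_\beta$. If $y\notin R$, its topmost bag is no deeper than $\beta$, which forces $y\in\beta$.

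If $|N_v|\le\kappa$, then $|R|\le\omega$, and we are done. Otherwise the bags meeting $C(u)$ form a subtree $\mathcal F\subseteq\mathcal T_\beta$ that contains $\beta$ and no selected bag. A vertex $y\in\partial(u)\cap R$ occurs in $\mathcal F$ and in a selected bag.

- If that bag is outside $\mathcal T_\beta$, then $y\in\beta$.
- Otherwise, let $\beta'$ be the lowest common ancestor of all selected bags in $\mathcal T_\beta$. It is selected, so $\mathcal F$ is disjoint from $\mathcal T_{\beta'}$. Hence $y\in\beta'$.

Thus $\partial(u)\cup\{u\}$ lies in the union of at most two bags, and $|\partial(u)|\le2\omega-1$. □

**Proof of Theorem 1.** A step at $v$ reads and writes only table entries of $C_v$. Steps at incomparable scaffold vertices therefore commute.

Let $P$ be a rebuilt set. Since $P$ is closed, its steps may be regarded as the last ones executed. Undoing them leaves exactly the table produced by the steps outside $P$. In particular, no vertex of $P$ is marked while its set $N_v$ changes, so the lists Wait and Fail remain correct.

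By Proposition 5, the graph $H_u$ and the scaffold inside $C_u$ are unchanged for $u\notin P$. The retained steps are thus legitimate steps for the new scaffold. As $P$ is still closed, running its steps again completes the table with descendants first. Hence Lemma 3 applies to every table after every rebuild.

The scaffold children $v$ of $*$ have $N_v=\emptyset$, and their graphs $H_v$ are the components of $G$. If a table has no failed vertex, Lemma 3 shows that all variables are placed and have correct boundaries. Proposition 2(b) then gives a valid ET of width at most $2\omega-1=10g(\kappa)+9$ and height $O(hm)$.

A table with $\kappa\ge\mathrm{tw}(G)$ has no failed vertex. Together with Lemma 1, this shows that a change is rejected only if the new treewidth exceeds $k$. It also shows that the current table has $\kappa\le t$. □

## Appendix B. Proof of Theorem 2

We use a word RAM with words of $O(\log n)$ bits. The quantities $k$, $\omega$, $m$ and $\log n$ are all $h^{O(1)}$.

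**Lemma 4.** *An optimization step can be executed or undone in time $h^{O(1)}$.*

**Proof.** Line 1 of Algorithm 3 reads two list lengths. If the step continues, then $|X|\le m$. By Lemma 2, Algorithm 2 makes $O(m)$ iterations, always with $|Y|\le m$.

The component $D$ in its first loop is never listed. The set $N(D)$ is the neighborhood of $x$ in $H_v\langle Y\cup\{x\}\rangle$. By (T1), the set $S\cap D$ can be read from $H_v\langle Y\cup S\cup\{x\}\rangle-Y$. In the second loop, linkedness is tested by maximum flow in the torso of a cover of $Y$. The same computation gives the separation and the paths. Proposition 4 supplies all these torsos and covers in time $h^{O(1)}$.

The closure $P$ in line 4 is found by following stored boundaries. By Lemma 3(d), it has at most $m(hm+1)$ vertices. Proposition 4 therefore also bounds the cost of line 6.

The step changes $h^{O(1)}$ entries, and each changed mark affects fewer than $h$ lists. Undoing it restores these entries and lists. □

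**Proof of Theorem 2.** By Theorem 1, each domain of the current network has at most $10g(k)+10$ variables. So line 1 of Algorithm 1 changes $O(h)$ edge counters and rebuilds the closure of $O(h)$ vertices. A pass rebuilds the closure of at most $4K+\sigma$ vertices. Its set $X$ is enumerated as in Proposition 5, and it makes at most 15 calls to the routine, on a graph of size $h^{O(1)}$.

By Lemma 1, there are at most $LM+1$ rebuilds. Each involves $O(h^2)$ vertices and takes time $h^{O(1)}$ by Proposition 5. Each also undoes and repeats $O(h^2)$ steps in each of the $k$ tables, which takes time $h^{O(1)}$ by Lemma 4.

A counter of failed vertices in each table identifies the current table. A rejection is carried out from a log of the memory writes made during the change. The total time is $h^{O(1)}=(k+\log n)^{O(1)}$. Initialization consists of $n$ steps per table on an edgeless graph.

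Finally, clusters are given by the stored boundaries and domains. The parent of a node is the variable with the least key in its boundary or domain, or $*$ if that set is empty. □

## Appendix C. Proof of Corollary 1

*Deterministic routine.* We recall the region-growing argument of [10–12] in the form needed for Definition 3. Let $\tau=\kappa+1$. For vertex lengths $x_u\ge0$, let $d(a,b)$ be the least total length of an $a$–$b$ path, including its ends. A linear program of polynomial size finds lengths satisfying
$$\sum_ux_u\le\tau,\qquad\sum_{b\in X}\min\{1,d(a,b)\}\ge|X|/3\quad\text{for all }a\in X,$$
if any exist. The indicator vector of a $2/3$-balanced set of size at most $\tau$ is a solution. The routine may therefore fail when there is none.

If $r$ vertices of $X$ lie within distance $1/9$ of $a\in X$, then $|X|/3\le r/9+|X|-r$. Hence $r\le3|X|/4$.

Start with $S=\emptyset$. While a component $D$ of $H-S$ has more than $3|X|/4$ vertices of $X$, choose $a\in X\cap D$. Let $\delta$ be the distance from $a$ in $H[D]$. For $0\le\rho\le1/9$, define
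$$B_\rho=\{u\in D:\delta(u)\le\rho\},\qquad S_\rho=\{u\in D:\delta(u)-x_u\le\rho<\delta(u)\}.$$
The set $S_\rho$ contains all neighbors of $B_\rho$ in $D$. It is nonempty, because some vertex of $D$ has $\delta>1/9$. Writing $x(\cdot)$ for total length, the function $f(\rho)=\int_0^\rho|S_r|\,dr$ thus satisfies $\rho\le f(\rho)\le x(B_\rho\cup S_\rho)\le\tau$. Consequently
$$\int_{1/18}^{1/9}\frac{|S_\rho|}{f(\rho)}\,d\rho\le\ln(18\tau).$$

So some $\rho$ has $|S_\rho|\le18\lceil\log_2(18\tau)\rceil\,x(B_\rho\cup S_\rho)$. Find one among the $O(|D|)$ distinct choices, and add $S_\rho$ to $S$.

The next large component, if there is one, lies in $D\setminus(B_\rho\cup S_\rho)$. No length is therefore charged twice, and the routine has guarantee $g(\kappa)=18\tau\lceil\log_2(18\tau)\rceil$. Theorems 1 and 2 give the first claim.

*Randomized routine.* If a $2/3$-balanced set of size at most $\kappa+1$ exists, the polynomial-time algorithm of [6] finds, with at least constant probability, a $3/4$-balanced set of size $O(\kappa\sqrt{\log(\kappa+1)})$. Size and balance can be checked, so the only possible error is an unjustified failure.

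Initialization and $n^c$ changes make $n^{O(1)}$ calls in total. Repeat each call $O(\log n)$ times with fresh random bits. By a union bound, no unjustified failure occurs, except with probability $n^{-c}$. The bound for each call holds conditionally on the past, so the changes may depend on earlier outputs. □
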